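\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\Z}{\mathcal Z}
\newcommand{\nb}{\bar n}

\title{The Pressure of Multitasking Neural Networks\\ by One Gaussian Integral}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Hebbian network of $N$ neurons, trained on noisy examples of $K$ diluted archetypes, can learn several of them together. The theory of this effect, due to Agliari, Alessandrelli, Barra and Ricci-Tersenghi, rests on a formula for the quenched statistical pressure when $K/N\to0$. We give a one-page proof for this whole range, with an explicit error bound: we complete a square, raise the resulting identity to a small power, and evaluate a Gaussian integral. No interpolation, self-averaging of order parameters, random-matrix estimate or uniform law of large numbers is needed.

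The original statement requires two corrections. A factor $1/2$ is missing from the printed formula. Moreover, the supervised and unsupervised pressures are not always equal. We compute both for all parameters, prove that they agree when $\beta\rho\le1+\rho$, where $\beta$ is the inverse temperature and $\rho$ the data-set entropy, and show by counterexample that this condition cannot be relaxed in general.
\end{abstract}

\section{Introduction}

An associative memory is often asked to recall more than one thing at a time. In the Hopfield model \cite{Hopfield} a single pattern occupies all the neurons, whereas in the multitasking network of \cite{Multi} patterns have blank entries, and the neurons that one pattern leaves idle can follow another. Agliari, Alessandrelli, Barra and Ricci-Tersenghi \cite{AABR} combined this network with the supervised and unsupervised Hebbian learning rules of \cite{Sup,Unsup}. Their main result, Theorem~1 of \cite{AABR}, expresses the statistical pressure at low storage, $K/N\to0$, through $K$ self-consistent order parameters. Their phase diagrams and learning thresholds are derived from it.

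The argument in \cite{AABR} is an interpolation \`a la Guerra. Its remainder is discarded by a proposition, stated there without proof, asserting that the order parameters do not fluctuate along the interpolation. That proposition carries the difficulty of the theorem.

Other routes are known for related models. For fixed $K$, Laplace's method or large deviations suffice \cite{PF,AGS,GR}. For $K/N\to0$ and unbiased $\pm1$ patterns, Koch \cite{Koch} and Shcherbina and Tirozzi \cite{ST} showed that the pressure is that of the Curie--Weiss model, and Bovier and Gayrard \cite{BG} obtained a large deviation principle.\footnote{The undiluted model has recently been treated at extensive load as well \cite{BD,Ali}. Those results concern different pattern distributions and are not used here.} The reduction to Curie--Weiss combines a norm bound for the pattern correlation matrix with the concavity of $t\mapsto\ln\cosh\sqrt t$; see \cite[Sec.~2]{STq}. This is sharp only if the local field has the same modulus at all sites, which blanks and noisy examples prevent. For such data one could first justify the mean-field approximation, as in \cite{STq} or by the general theorems of \cite{BM,Augeri}, and then prove a law of large numbers that is uniform over a space of growing dimension.

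Here a single computation replaces both of those steps. Its ingredients are classical. The completed square is the approximating Hamiltonian of Bogolyubov Jr.\ \cite{Bog}, used for the Hopfield model in \cite{STq}, and integrating it is the Hubbard--Stratonovich transformation. Bounding a quenched pressure by a fractional moment is standard for disordered systems, see e.g.\ \cite{GL}. Integrating an exponential moment bound over its parameter is the method of mixtures \cite{PKL}. Our observation is that, if the fractional power is taken \emph{before} the Gaussian integration, the disorder average factorizes over the neurons and only a one-site estimate remains.

Section~\ref{sec:model} defines the networks and puts the two training protocols in a common form. Section~\ref{sec:main} states the theorem and explains where the statement in \cite{AABR} must be corrected. Section~\ref{sec:end} concludes. All proofs are completed in Appendix~\ref{app}, and none relies on the works just cited.

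\section{Multitasking Hebbian networks trained on examples}\label{sec:model}

\subsection{A brief look at data-sets and cost functions}

We keep the setting of \cite{AABR}. The inverse temperature $\beta>0$, the dilution $d\in[0,1)$, the quality $r\in(0,1]$ and the number $M\ge1$ of examples per archetype are fixed throughout. We write
\[
\rho=\frac{1-r^2}{Mr^2},\qquad \beta'=\frac{\beta}{1-d},
\]
and call $\rho$ the data-set entropy. Indices run over $i\le N$, $\mu\le K$ and $a\le M$, and $|\cdot|$ is the Euclidean norm.

\begin{definition}
Each archetype entry $\xi_i^\mu$ equals $0$ with probability $d$ and $\pm1$ with probability $(1-d)/2$ each. The examples are $\eta_i^{\mu,a}=\chi_i^{\mu,a}\xi_i^\mu$, where $\chi_i^{\mu,a}\in\{-1,+1\}$ has mean $r$. All the $\xi$'s and $\chi$'s are independent, and $\E$ is the average over them. We set $\hat\eta_i^\mu=\frac1{Mr}\sum_a\eta_i^{\mu,a}$, and omit the index $i$ in one-site averages.
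\end{definition}

\begin{definition}
For $\bm\sigma\in\{-1,+1\}^N$, the order parameters are
\[
m_\mu=\frac1N\sum_i\xi_i^\mu\sigma_i,\qquad
n_{\mu,a}=\frac1{(1+\rho)rN}\sum_i\eta_i^{\mu,a}\sigma_i,\qquad
n_\mu=\frac1M\sum_an_{\mu,a},
\]
and the supervised and unsupervised cost functions are
\begin{equation}
\mathcal H^{(sup)}=-\frac{N(1+\rho)}{2(1-d)}\sum_\mu n_\mu^2,\qquad
\mathcal H^{(unsup)}=-\frac{N(1+\rho)}{2(1-d)M}\sum_{\mu,a}n_{\mu,a}^2 .
\end{equation}
\end{definition}

\begin{definition}
Given $\bm J\in\R^K$, put $h_i=\sum_\mu J_\mu\xi_i^\mu$. For either cost function, the partition function and the quenched statistical pressure are
\begin{equation}
\Z=\sum_{\bm\sigma}\exp\Big(-\beta\mathcal H(\bm\sigma)+\sum_ih_i\sigma_i\Big),\qquad
\A_{N,K}(\bm J)=\frac1N\,\E\ln\Z .
\end{equation}
The corresponding Boltzmann--Gibbs average is $\omega[\cdot]$.
\end{definition}

The auxiliary field of \cite{AABR} is the case $J_1=\dots=J_K=J$.

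\subsection{From two protocols to one quadratic form}

Attach to neuron $i$ a vector $v_i\in\R^p$, as follows:
\begin{equation}\label{eq:v}
\begin{aligned}
&\text{supervised:}&& p=K,&& v_i^\mu=\sqrt{\frac{\beta'}{1+\rho}}\;\hat\eta_i^\mu,\\
&\text{unsupervised:}&& p=KM,&& v_i^{\mu,a}=\sqrt{\frac{\beta'}{(1+\rho)Mr^2}}\;\eta_i^{\mu,a}.
\end{aligned}
\end{equation}
In both cases the pairs $(h_i,v_i)$ are i.i.d., and
\begin{equation}\label{eq:quad}
-\beta\mathcal H(\bm\sigma)=\frac N2|y|^2,\qquad y=y(\bm\sigma):=\frac1N\sum_i\sigma_iv_i .
\end{equation}
The vector $v$ consists of $K$ independent symmetric blocks $v^\mu$, one per archetype, and $|v^\mu|^2\le L:=\max\{1,\beta'/r^2\}$. Since $\cosh t\le e^{t^2/2}$, every $x\in\R^p$ satisfies
\begin{equation}\label{eq:sg}
\E\cosh(x\cdot v)=\prod_\mu\E\cosh(x^\mu\cdot v^\mu)\le e^{L|x|^2/2},
\qquad
\E(x\cdot v)^2=\sum_\mu\E(x^\mu\cdot v^\mu)^2\le L|x|^2 .
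\end{equation}
Note that $L$ does not depend on $N$, $K$ or $\bm J$.

\section{Parallel learning: the picture by fractional moments}\label{sec:main}

\subsection{Study of the statistical pressure}

The idea is the following. Multiplying the Boltzmann weight by $e^{-N|x-y|^2/2}$ cancels the interaction \eqref{eq:quad} and leaves independent neurons. This factor is at most one, which bounds the pressure from below. The integral over $x$ of its $\theta$-th power does not depend on $\bm\sigma$, which bounds the pressure from above. The upper bound loses $O(\theta)$ in the disorder average and $O\big(\frac{p}{\theta N}\ln\frac1\theta\big)$ in the integral. Both losses can be made small as soon as $p/N\to0$.

\begin{definition}
The supervised and unsupervised trial pressures are the functions on $\R^K$ and on $\R^{KM}$ given by
\begin{align}
F(\bm\nb)&=\E\ln2\cosh\Big(h+\beta'\sum_\mu\nb_\mu\hat\eta^\mu\Big)-\frac{\beta'(1+\rho)}2\sum_\mu\nb_\mu^2,\label{eq:F}\\
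G(\bm\nb)&=\E\ln2\cosh\Big(h+\frac{\beta'}{Mr}\sum_{\mu,a}\nb_{\mu,a}\eta^{\mu,a}\Big)-\frac{\beta'(1+\rho)}{2M}\sum_{\mu,a}\nb_{\mu,a}^2,\label{eq:G}
\end{align}
where $h=\sum_\mu J_\mu\xi^\mu$.
\end{definition}

Observe that $F$ is the restriction of $G$ to the points with $\nb_{\mu,a}=\nb_\mu$ for all $a$.

\begin{theorem}\label{thm}
Let $N\to\infty$ with $K/N\to0$. Uniformly in $\bm J$, the following hold.
\begin{enumerate}
\item[(a)] $\A^{(sup)}_{N,K}(\bm J)=\max F+o(1)$, and every maximizer of $F$ solves the self-consistency equations
\begin{equation}\label{eq:self}
\nb_\mu=\frac1{1+\rho}\,\E\Big[\hat\eta^\mu\tanh\Big(h+\beta'\sum_\nu\nb_\nu\hat\eta^\nu\Big)\Big],\qquad\mu=1,\dots,K.
\end{equation}
\item[(b)] $\A^{(unsup)}_{N,K}(\bm J)=\max G+o(1)$.
\item[(c)] If $\beta\rho\le1+\rho$, then $\max G=\max F$, so (a) holds for the unsupervised network too.
\end{enumerate}
More precisely, with $p$ as in \eqref{eq:v} and whenever $\varepsilon:=\sqrt{p/N}\le1$, the error terms in (a) and (b) lie between $0$ and
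\begin{equation}\label{eq:delta}
\delta:=L\varepsilon\Big(1+4\ln\frac4\varepsilon\Big).
\end{equation}
\end{theorem}

The behaviour of the order parameters, which is an input in \cite{AABR}, now follows from the same computation.

\begin{corollary}\label{cor}
Consider the supervised network, or the unsupervised one with $\beta\rho\le1+\rho$, and let $\bm n=(n_1(\bm\sigma),\dots,n_K(\bm\sigma))$. As $K/N\to0$,
\begin{equation}\label{eq:conc}
\E\,\omega\big[\max F-F(\bm n)\big]\to0,\qquad \E\,\omega\big[|\nabla F(\bm n)|^2\big]\to0 .
\end{equation}
Thus $\bm n$ itself satisfies \eqref{eq:self} asymptotically, in mean square. For fixed $K$ and $\bm J$, its law under $\E\,\omega$ concentrates on the set of maximizers of $F$. If moreover $\max F$ is differentiable at $\bm J$, which is true for almost every $\bm J$, then for any maximizer $\bm\nb$,
\begin{equation}\label{eq:mattis}
\E\,\omega[m_\mu]\to\E\Big[\xi^\mu\tanh\Big(h+\beta'\sum_\nu\nb_\nu\hat\eta^\nu\Big)\Big].
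\end{equation}
\end{corollary}

The proofs are in Appendices~\ref{app:thm} and~\ref{app:cor}.

\begin{remark}
Theorem~1 of \cite{AABR} prints \eqref{eq:F} without the factor $1/2$. This is a misprint: the factor is present in Appendix~E.1 of that paper, and its self-consistency equations, which are \eqref{eq:self} at $\bm J=0$, are the stationarity conditions only when the factor is included. Theorem~\ref{thm} also says which solution of \eqref{eq:self} gives the pressure, namely a global maximizer.
\end{remark}

\begin{remark}
At $\bm J=0$, $\max F$ and $\max G$ are nondecreasing in $K$, since the new variables can be set to zero. They are at most $\ln2+L$ by \eqref{eq:tail} below. Hence each pressure has a finite limit also when $K\to\infty$, and the limit is the same for every such sequence $K=o(N)$.
\end{remark}

\subsection{High-entropy data-sets: the role of the teacher}

The condition in (c) reads $M\ge(\beta-1)(1-r^2)/r^2$, so at any given temperature it holds for all large enough data-sets. In \cite{AABR} the two pressures are asserted to be equal with no condition. That assertion is false.

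\begin{proposition}\label{prop}
Let $\bm J=0$.
\begin{enumerate}
\item[(i)] For $K=1$, $M=2$ and any $d$, one has $\max G>\max F$ whenever $\beta\rho>1+\rho$.
\item[(ii)] For any $K\ge1$ and $M\ge2$, if $d$ and $r$ are small enough, then $\max G>\max F$ for all large $\beta$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:prop}. In these cases the limiting unsupervised pressure exceeds \eqref{eq:F} at every $\bm\nb$, with or without the factor $1/2$. A concrete instance is $K=1$, $M=2$, $r=1/2$, $\beta>5/3$. The reason is that a network without a teacher may align with one example more than with the others of the same class. This competition between memorizing examples and generalizing from them is well known in the physics literature \cite{Fontanari,Overfit}.

\section{Conclusions}\label{sec:end}

The low-storage pressure of the multitasking network follows from one identity, Jensen's inequality and a Gaussian integral. The supervised formula of \cite{AABR}, with its factor $1/2$ restored, holds for all parameters and all $K=o(N)$. The unsupervised pressure is always given by the $KM$-variable formula \eqref{eq:G}, which reduces to the supervised one when $\beta\rho\le1+\rho$. We have not determined the exact region of equality for general $K$ and $M$. Proposition~\ref{prop} concerns equilibrium only, and does not exclude that symmetric solutions survive as metastable states.

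The proof of (a) and (b) uses nothing about the data beyond \eqref{eq:sg} and the fact that the sites are i.i.d. It therefore gives the analogous variational formulas when $M$ and $r$ depend on the archetype (with $M$ and $1/r$ bounded), or when the blanks move from one example to another as in Appendix~A of \cite{AABR}.

\appendix

\section{Proofs}\label{app}

\subsection{Proof of Theorem \ref{thm}}\label{app:thm}

We treat the two protocols together and divide out the contribution of the external field. For $x\in\R^p$, set
\[
W=\frac{\Z}{\prod_i2\cosh h_i},\qquad
f_i(x)=\ln\frac{\cosh(h_i+x\cdot v_i)}{\cosh h_i},\qquad
\phi(x)=\E f(x)-\frac{|x|^2}2 .
\]
Since $\ln\cosh$ is $1$-Lipschitz, $|f(x)|\le|x\cdot v|$. We need two one-site bounds.

\begin{lemma}
For all $x\in\R^p$ and $\theta>0$,
\begin{align}
\phi(x)&\le L-|x|^2/4,\label{eq:tail}\\
\E\,e^{\theta f(x)}&\le e^{\theta\,\E f(x)+L\theta^2|x|^2}.\label{eq:mgf}
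\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:sg}, $\E f\le\E|x\cdot v|\le\sqrt L\,|x|\le L+|x|^2/4$, which is \eqref{eq:tail}. By Jensen's inequality, the inequality $st\le(\frac{s+t}2)^2$, and \eqref{eq:sg},
\[
e^{-\theta\E f}\,\E e^{\theta f}\le\E e^{-\theta f}\;\E e^{\theta f}\le\big(\E\cosh\theta f\big)^2\le\big(\E\cosh(\theta x\cdot v)\big)^2\le e^{L\theta^2|x|^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of (a) and (b)]
By \eqref{eq:tail}, $\phi$ attains its maximum $\phi^*$, and $\phi^*\ge\phi(0)=0$. The function $\phi(x)+\E\ln2\cosh h$ equals $F(\bm\nb)$ at $x=\sqrt{\beta'(1+\rho)}\,\bm\nb$ in the supervised case, and $G(\bm\nb)$ at $x=\sqrt{\beta'(1+\rho)/M}\,\bm\nb$ in the unsupervised case. Equation \eqref{eq:self} is $\nabla F=0$. So it suffices to show that
\[
\phi^*\le\frac1N\E\ln W\le\phi^*+\delta .
\]
We have $\frac N2|y|^2-\frac N2|x-y|^2=\sum_i\sigma_i\,x\cdot v_i-\frac N2|x|^2$. Summing over $\bm\sigma$ therefore gives, for every $x\in\R^p$,
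\begin{equation}\label{eq:key}
W\,\omega\big[e^{-N|x-y|^2/2}\big]=e^{-N|x|^2/2}\prod_ie^{f_i(x)} .
\end{equation}

\emph{Lower bound.} The Gibbs average in \eqref{eq:key} is at most $1$. Taking $\frac1N\E\ln$ gives $\frac1N\E\ln W\ge\phi(x)$ for every $x$.

\emph{Upper bound.} Let $\theta=\varepsilon/(8L)\in(0,1)$. Raise \eqref{eq:key} to the power $\theta$, use Jensen's inequality in the form $\omega[Y^\theta]\le\omega[Y]^\theta$, and take $\E$. The sites are independent, so \eqref{eq:mgf} gives
\begin{equation}\label{eq:frac}
\E\Big\{W^\theta\,\omega\big[e^{-\theta N|x-y|^2/2}\big]\Big\}\le\exp\Big\{\theta N\Big(\phi(x)+\frac\varepsilon8|x|^2\Big)\Big\}.
\end{equation}
Write $\phi=(1-\varepsilon)\phi+\varepsilon\phi$ and apply \eqref{eq:tail} to the second term:
\begin{equation}\label{eq:split}
\phi(x)+\frac\varepsilon8|x|^2\;\le\;(1-\varepsilon)\phi(x)+\varepsilon L-\frac\varepsilon8|x|^2\;\le\;\phi^*+\varepsilon L-\frac\varepsilon8|x|^2 .
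\end{equation}
Insert this in \eqref{eq:frac} and integrate over $x\in\R^p$. The Gaussian integral on the left is $(2\pi/(\theta N))^{p/2}$, whatever $y$ is. The one on the right is $(8\pi/(\varepsilon\theta N))^{p/2}$. Hence
\begin{equation}\label{eq:moment}
\E\,W^\theta\le(4/\varepsilon)^{p/2}\,e^{\theta N(\phi^*+\varepsilon L)}=e^{\theta N(\phi^*+\delta)},
\end{equation}
where we used $p/(2\theta N)=4L\varepsilon$. Finally, $\E\ln W\le\theta^{-1}\ln\E W^\theta\le N(\phi^*+\delta)$.
\end{proof}

\begin{proof}[Proof of (c)]
As $F$ is a restriction of $G$, $\max G\ge\max F$. Conversely, write any point of $\R^{KM}$ as $\nb_{\mu,a}=\nb_\mu+u_{\mu,a}$ with $\sum_au_{\mu,a}=0$. The argument of $\cosh$ in \eqref{eq:G} is then $X+U$, where
\[
X=h+\beta'\sum_\mu\nb_\mu\hat\eta^\mu,\qquad U=\frac{\beta'}{Mr}\sum_{\mu,a}u_{\mu,a}\eta^{\mu,a}.
\]
By symmetry among the examples of one archetype, $\E[\eta^{\mu,a}\tanh X]$ does not depend on $a$. Also $\E[\eta^{\mu,a}\eta^{\nu,b}]=(1-d)\,\delta_{\mu\nu}\,(r^2+(1-r^2)\delta_{ab})$. Therefore
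\begin{equation}\label{eq:U}
\E[U\tanh X]=0,\qquad \E\,U^2=\frac{\beta'\beta\rho}{M}\,|u|^2 .
\end{equation}
Since $(\ln\cosh)''\le1$, we have $\ln\cosh(X+U)\le\ln\cosh X+U\tanh X+U^2/2$. It follows that
\[
G\big((\nb_{\mu,a})\big)\le F\big((\nb_\mu)\big)-\frac{\beta'}{2M}\,(1+\rho-\beta\rho)\,|u|^2\le F\big((\nb_\mu)\big).\qedhere
\]
\end{proof}

\subsection{Proof of Corollary \ref{cor}}\label{app:cor}

\begin{proof}
Let $\Delta=\phi^*-\phi\ge0$ and assume $\varepsilon<1$. The last step of \eqref{eq:split} discarded the term $-(1-\varepsilon)\Delta(x)$. Keep it, and move it to the left side of \eqref{eq:frac} before integrating. With $g$ a centred Gaussian vector of covariance $I/(\theta N)$, \eqref{eq:moment} becomes
\[
\E\Big\{W^\theta\,\omega\big[\E_g\,e^{\theta N(1-\varepsilon)\Delta(y+g)}\big]\Big\}\le e^{\theta N(\phi^*+\delta)} .
\]
Jensen's inequality and the lower bound $\E\ln W\ge N\phi^*$ give $(1-\varepsilon)\,\E\,\omega[\E_g\Delta(y+g)]\le\delta$.

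The Hessian of $\phi$ is $\E[vv^{\mathsf T}\cosh^{-2}(h+x\cdot v)]-I$, which lies between $-I$ and $LI$ by \eqref{eq:sg}. So $\E_g\Delta(y+g)\ge\Delta(y)-\frac L2\E_g|g|^2=\Delta(y)-4L^2\varepsilon$, and
\[
\E\,\omega[\Delta(y)]\le\frac\delta{1-\varepsilon}+4L^2\varepsilon\to0 .
\]
In the supervised case $\Delta(y)=\max F-F(\bm n)$. In the unsupervised case $\Delta(y)=\max G-G((n_{\mu,a}))\ge\max F-F(\bm n)$, by the proof of (c). This proves the first limit in \eqref{eq:conc}.

The Hessian of $F$ is at least $-cI$, with $c=\beta'(1+\rho)$. Hence
\[
\max F\ge F\big(\bm n+\nabla F(\bm n)/c\big)\ge F(\bm n)+|\nabla F(\bm n)|^2/(2c),
\]
which proves the second limit. For fixed $K$ and $\bm J$, the function $F$ is continuous and tends to $-\infty$ at infinity. So $\max F-F$ is bounded away from zero outside any neighbourhood of the maximizers, and Markov's inequality gives the concentration.

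Finally, $\A_{N,K}$ is convex in $\bm J$, with $\partial_{J_\mu}\A_{N,K}=\E\,\omega[m_\mu]$. Its limit $\max F$ is therefore convex and almost everywhere differentiable, and the gradients converge at each point of differentiability. Fix such a point and a maximizer $\bm\nb$ there. As a function of the field, $\max F-F(\bm\nb)$ is nonnegative and vanishes at that point. Thus $\partial_{J_\mu}\max F=\partial_{J_\mu}F(\bm\nb)$, which is the right side of \eqref{eq:mattis}.
\end{proof}

\subsection{Proof of Proposition \ref{prop}}\label{app:prop}

\begin{proof}
(i) Let $\nb$ maximize $F$, and evaluate $G$ at $(\nb+t,\nb-t)$. Here $X$ is a multiple of $\eta^{1,1}+\eta^{1,2}$ and $U$ is a multiple of $\eta^{1,1}-\eta^{1,2}$. One of the two always vanishes, so $\ln2\cosh(X+U)=\ln2\cosh X+\ln\cosh U$. By \eqref{eq:U} with $|u|^2=2t^2$,
\[
G(\nb+t,\nb-t)-\max F=\E\ln\cosh U-\frac{\beta'(1+\rho)}2t^2=\frac{\beta'}2(\beta\rho-1-\rho)\,t^2+O(t^4).
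\]
This is positive for small $t\ne0$.

(ii) Put $\kappa=\beta'/((1+\rho)Mr^2)$, so that the unsupervised vector in \eqref{eq:v} is $v=\sqrt\kappa\,\eta$. Let $\gamma(d,r)$ be the maximum of $\E|w\cdot\eta|$ over the unit vectors $w\in\R^{KM}$ whose entries do not depend on $a$. We use $|s|\le\ln2\cosh s\le|s|+\ln2$. Moving along a single coordinate axis for $G$, and along the vectors $w$ for $F$, we get
\[
\max G\ge\max_{t\ge0}\Big\{t\sqrt\kappa\,(1-d)-\frac{t^2}2\Big\}=\frac{\kappa(1-d)^2}2,\qquad
\max F\le\ln2+\frac{\kappa\gamma^2}2 .
\]
The function $\gamma$ is defined and continuous on $[0,1]^2$. At $d=r=0$ the entries of $\eta$ are independent fair signs, so $\E(w\cdot\eta)^2=1$. Each admissible $w$ has at least two nonzero entries, so $|w\cdot\eta|$ is not constant and $\E|w\cdot\eta|<1$. By compactness $\gamma(0,0)<1$, and thus $\gamma<1-d$ for small $d$ and $r$. For such values, $\kappa\to\infty$ as $\beta\to\infty$, and the claim follows.
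\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{Hopfield} J.~J. Hopfield, \emph{Neural networks and physical systems with emergent collective computational abilities}, Proc. Natl. Acad. Sci. USA 79 (1982) 2554.
\bibitem{Multi} E. Agliari, A. Barra, A. Galluzzi, F. Guerra, F. Moauro, \emph{Multitasking associative networks}, Phys. Rev. Lett. 109 (2012) 268101.
\bibitem{AABR} E. Agliari, A. Alessandrelli, A. Barra, F. Ricci-Tersenghi, \emph{Parallel learning by multitasking neural networks}, arXiv:2308.04106 (2023).
\bibitem{Sup} F. Alemanno, M. Aquaro, I. Kanter, A. Barra, E. Agliari, \emph{Supervised Hebbian learning}, arXiv:2203.01304 (2022).
\bibitem{Unsup} E. Agliari, F. Alemanno, A. Barra, G. De Marzo, \emph{The emergence of a concept in shallow neural networks}, arXiv:2109.00454 (2021).
\bibitem{PF} L.~A. Pastur, A.~L. Figotin, \emph{Theory of disordered spin systems}, Teor. Mat. Fiz. 35 (1978) 193.
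\bibitem{AGS} D.~J. Amit, H. Gutfreund, H. Sompolinsky, \emph{Spin-glass models of neural networks}, Phys. Rev. A 32 (1985) 1007.
\bibitem{GR} G.~R. Guerberoff, G.~A. Raggio, \emph{On the free energy of the Hopfield model}, mp\_arc 95-517 (1995).
\bibitem{Koch} H. Koch, \emph{A free energy bound for the Hopfield model}, J. Phys. A 26 (1993) L353.
\bibitem{ST} M. Shcherbina, B. Tirozzi, \emph{The free energy of a class of Hopfield models}, J. Stat. Phys. 72 (1993) 113.
\bibitem{BG} A. Bovier, V. Gayrard, \emph{An almost sure large deviation principle for the Hopfield model}, Ann. Probab. 24 (1996) 1444.
\bibitem{BD} A. Barra, F. Durante, \emph{Existence of the thermodynamic limit for the Hopfield model}, arXiv:2610.41938 (2026).
\bibitem{Ali} A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa, J.-C. Mourrat, \emph{Free energy of the Hopfield model}, arXiv:2611.03306 (2026).
\bibitem{STq} M. Shcherbina, B. Tirozzi, \emph{Quantum Hopfield model}, arXiv:1201.5024 (2012).
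\bibitem{BM} A. Basak, S. Mukherjee, \emph{Universality of the mean-field for the Potts model}, Probab. Theory Relat. Fields 168 (2017) 557.
\bibitem{Augeri} F. Augeri, \emph{A transportation approach to the mean-field approximation}, Probab. Theory Relat. Fields 180 (2021) 1.
\bibitem{Bog} N.~N. Bogolyubov Jr., \emph{A Method for Studying Model Hamiltonians}, Nauka, Moscow (1974).
\bibitem{GL} G. Giacomin, H. Lacoin, \emph{Pinning and disorder relevance for the lattice Gaussian free field}, arXiv:1501.07909 (2015).
\bibitem{PKL} V.~H. de la Pe\~na, M.~J. Klass, T.~L. Lai, \emph{Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws}, Ann. Probab. 32 (2004) 1902.
\bibitem{Fontanari} J.~F. Fontanari, \emph{Generalization in a Hopfield network}, J. Phys. France 51 (1990) 2421.
\bibitem{Overfit} E. Agliari, F. Alemanno, M. Aquaro, A. Fachechi, \emph{Regularization, early-stopping and dreaming: a Hopfield-like setup to address generalization and overfitting}, arXiv:2308.01421 (2023).
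\end{thebibliography}

\end{document}
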